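\documentclass{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\kiso}{k_{\mathrm{iso}}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\ins}{\operatorname{in}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Counting the Optimal States of a Pedigree Hidden Markov Model Is \#P-Hard, and with Selfing They Need Not Be Isometry Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hidden Markov model (HMM) of a pedigree with $n$ meioses has $2^n$ states. These can be merged into ensembles without changing the likelihood of any genotype data, and there is a unique optimal merging. Kirkpatrick and Kirkpatrick stated that the optimal ensembles are always the orbits of a group of isometries of the hypercube. They left open the complexity of finding the optimum and of computing its transition probabilities.

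We show that the statement about isometries fails when self-fertilization (selfing) is allowed. A pedigree with eight meioses has 14 optimal ensembles, while its best isometry group has 16 orbits. On connected four-generation pedigrees with selfing, the ratio can be $(8/7)^{n/8}$. We do not settle the statement for autosomes in two-sex pedigrees.

We then prove lower bounds for both complexity questions, using inbred two-sex pedigrees. The number of optimal ensembles is \#P-hard to compute. For every fixed rational recombination fraction in $(0,1/2)$, one transition probability between ensembles is \#P-hard to compute and NP-hard to approximate within a factor $c^n$, for some $c>1$. This remains true when the ensembles are supplied as the orbits of a given group. Under the counting exponential-time hypothesis, both exact problems require time $2^{\Omega(n)}$, which matches the known algorithms up to the constant in the exponent.
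\end{abstract}

\section{Introduction}

\paragraph{Motivation}
Multilocus likelihoods for related individuals are commonly computed with the HMM of Lander and Green~\cite{LanderGreen}, whose hidden state records the outcome of every meiosis. Each additional meiosis doubles the state space, so exact methods depend on merging states that the data cannot tell apart. Symmetries are a convenient way to merge states, because a few generators describe an exponentially large partition. This raises two questions. Do symmetries give the best possible merging? And can the size and the transition probabilities of the merged model be obtained without exponential work?

\paragraph{The Problem Summary}
We consider partitions of the state space on which the chain stays Markov and within whose blocks the emission probabilities are constant. For a pedigree $P$, let $k(P)$ be the least number of blocks in such a partition. Let $\kiso(P)$ be the least number when the blocks must also be the orbits of a group of hypercube isometries. We compare these two numbers, and we bound from below the time needed to compute them or one entry of the reduced transition matrix.

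\paragraph{Literature Review}
Donnelly~\cite{Donnelly} used hypercube symmetries to analyze particular relationships. Browning and Browning~\cite{Browning} gave an algorithm for the largest admissible isometry group. McPeek~\cite{McPeek} and Geiger, Meek and Wexler~\cite{Geiger} derived reductions from the structure of the pedigree.

The closest work is that of Kirkpatrick and Kirkpatrick~\cite{KK}. They posed the Maximum Ensemble Problem, whose optimum is $k(P)$, and gave a partition-refinement algorithm for it that takes time $2^{O(n)}$. Addressing a question left by Browning and Browning, their Theorem~1 states that every Markov partition of the hypercube consists of the orbits of an isometry group. Their Theorem~8 deduces that $k(P)=\kiso(P)$. Their closing section asks for the complexity of the Maximum Ensemble Problem, for the complexity of the transition calculation once the partition is known, and whether approximation algorithms exist.

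For arbitrary partitions, that Theorem~1 is already contradicted by examples from coding theory. For instance, Krotov~\cite{Krotov} lists equitable partitions of the 12-cube in which a cell splits into several orbits of its automorphism group. Such examples do not decide Theorem~8, which concerns only the optimal partition of a pedigree. The mechanism in our example resembles the one in Vasil'ev's nonlinear perfect codes~\cite{Vasilev}: of two paired coordinates, exactly one changes a parity when flipped.

Goldberg~\cite{Goldberg} proved that counting the orbits of a given permutation group on words is \#P-hard, and Goldberg and Jerrum~\cite{GoldbergJerrum} related Burnside's lemma to spin systems. In those results the group may be chosen freely. Here its orbits must be the optimal ensembles of a pedigree, and proving this is the main step. We then use Curticapean's block interpolation~\cite{Curticapean} to obtain an exponential lower bound. Describing a reduced HMM by an algebra of functions is a known device; see Grigoletto and Ticozzi~\cite{Grigoletto}.

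\paragraph{Our Contribution}
For each $r\ge1$ we construct a connected pedigree with selfing that has $8r$ meioses and
\[
k(P)=2^{r-1}14^r,\qquad \kiso(P)=2^{r-1}16^r
\]
(Theorem~\ref{thm:gap}). Thus isometries can miss the optimum by an exponential factor. Selfing is routine in plant pedigrees, but it is excluded by definitions that assign sexes, such as that of~\cite{Kirkpatrick}. Our example refutes Theorem~8 of~\cite{KK} only in the model that permits it.

Our lower bounds need no selfing. They use inbred two-sex pedigrees in which each individual has at most four children and the number of genotyped individuals grows with the input. Computing $k(P)$ is \#P-hard (Theorem~\ref{thm:count}). At any fixed rational recombination fraction in $(0,1/2)$, one reduced transition probability is \#P-hard to compute and NP-hard to approximate within some exponential factor (Theorem~\ref{thm:transition}). Assuming the counting exponential-time hypothesis, neither exact calculation can be done in time $2^{o(n)}$.

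\section{Problem Description}

A \emph{pedigree} $P$ is a finite directed acyclic graph of individuals, together with a set $I$ of \emph{typed} individuals. A founder has no incoming edges. Every other individual has two, called \emph{meioses}. If both come from the same parent, the individual is produced by \emph{selfing}. The pedigree is \emph{two-sex} if its members can be labelled male or female so that every non-founder has one parent of each sex.

Each individual has two allele slots, labelled $+1$ and $-1$. In a non-founder, each incoming meiosis fills one slot with a copy of one slot of the parent. An \emph{inheritance vector} $x\in\cH_n=\{\pm1\}^n$ records which slot is copied in each of the $n$ meioses. Between neighboring sites, the coordinates change sign independently with probability $\theta\in(0,1/2)$. The transition matrix is therefore
\[
K_\theta(x,x')=\theta^{d(x,x')}(1-\theta)^{n-d(x,x')},
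\]
where $d$ is Hamming distance. For $\omega\subseteq\cH_n$ we write $K_\theta(x,\omega)=\sum_{x'\in\omega}K_\theta(x,x')$.

Every real function on $\cH_n$ is a multilinear polynomial in a unique way. Degrees, homogeneous parts and partial derivatives always refer to this representation.

\subsection{Markov Property}

A partition of $\cH_n$ has the \emph{Markov property} if, for each block $\omega$, the function $x\mapsto K_\theta(x,\omega)$ is constant on every block. Its values are the transition probabilities of the reduced chain.

By an \emph{algebra} we mean a linear space of functions on $\cH_n$ that contains the constants and is closed under pointwise products. The functions constant on the blocks of a partition form an algebra. Every algebra arises in this way, from the partition into its common level sets.

\begin{lem}\label{lem:markov}
A partition has the Markov property if and only if its algebra is closed under taking homogeneous parts.
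\end{lem}
\begin{proof}
The Markov property says that the algebra is invariant under $K_\theta$. This operator multiplies a homogeneous polynomial of degree $j$ by $(1-2\theta)^j$. These eigenvalues are distinct, so the projection onto each degree is a polynomial in $K_\theta$. Conversely, $K_\theta$ is a linear combination of these projections.
\end{proof}

In particular, the property does not depend on $\theta$.

\subsection{Emission Property}

At each site, the founder alleles receive independent types from a fixed distribution with at least two types of positive frequency. We observe the unordered genotype of every typed individual. As in~\cite{KK}, two inheritance vectors are in the same \emph{emission class} if they give the same distribution of observations. A partition has the \emph{emission property} if each block lies within one emission class.

For a founder allele $\alpha$, let $c_\alpha(x)\in\{0,1,2\}^I$ list the number of copies of $\alpha$ in each typed individual. The \emph{profile} of $x$ is the multiset of the nonzero vectors $c_\alpha(x)$.

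\begin{lem}\label{lem:profile}
Two inheritance vectors are in the same emission class if and only if they have the same profile.
\end{lem}
\begin{proof}
The profile clearly determines the distribution of genotypes. For the converse, fix a type of frequency $\pi\in(0,1)$ and count its copies in each typed individual. The probability generating function of these counts, divided by its constant term, is
\[
\prod_{c\text{ in the profile}}\Bigl(1+\frac{\pi}{1-\pi}\,u^{c}\Bigr),\qquad u^c=\prod_{i\in I}u_i^{c_i}.
\]
There is no cancellation in this product. Hence any nonconstant monomial of least total degree that occurs in it is $u^c$ for some $c$ in the profile. Dividing by the corresponding factor and repeating recovers the whole profile.
\end{proof}

\subsection{The State-Space Reduction Problem}

Call a partition \emph{feasible} if it has both properties.
\begin{description}
\item[Maximum Ensemble Problem~\cite{KK}] Find a feasible partition with the fewest blocks. Its blocks are the \emph{ensembles}, and their number is $k(P)$.
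\item[Maximum Isometry Group Problem~\cite{Browning}] Find the group $G^*$ of all isometries of $\cH_n$ that map each emission class to itself. Its number of orbits is $\kiso(P)$.
\end{description}
Recall that the isometries of $\cH_n$ are the permutations of the coordinates composed with sign changes.

Let $\cF$ be the smallest algebra that contains all functions of the profile and is closed under taking homogeneous parts.

\begin{lem}\label{lem:algebra}
The following hold for every pedigree.
\begin{enumerate}
\item[(a)] The ensembles are the common level sets of $\cF$, and every feasible partition refines them.
\item[(b)] Every function in $\cF$ is invariant under $G^*$. In particular $k(P)\le\kiso(P)$.
\item[(c)] Let $J$ be a set of coordinates with $\sum_{i\in J}x_i\in\cF$. If $f\in\cF$, then $\sum_{i\in J}\partial f/\partial x_i\in\cF$.
\end{enumerate}
\end{lem}
\begin{proof}
By Lemmas~\ref{lem:markov} and~\ref{lem:profile}, $\cF$ is the algebra of a feasible partition and is contained in the algebra of every feasible partition. This gives (a).

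The orbits of $G^*$ are feasible, because $K_\theta(Tx,Tx')=K_\theta(x,x')$ for every isometry $T$. So (b) follows from (a).

For (c) we may assume that $f$ is homogeneous of degree $j\ge1$. Then $\sum_{i\in J}\partial f/\partial x_i$ is the part of degree $j-1$ of the product $f\cdot\sum_{i\in J}x_i$.
\end{proof}

\section{Non-Equivalence under Selfing}\label{sec:gap}

\subsection{Four-Generation Pedigree}

A \emph{family} consists of five individuals. A founder $F$ is selfed twice, giving $A$ and $B$. These are crossed to give $H$, and $H$ is crossed with an outside founder $Q$ to give $C$. Only $A$, $B$ and $C$ are typed. The pedigree $P_r$ consists of $r$ families that all use the same untyped founder $Q$. It is connected, has four generations, and has $n=8r$ meioses.

\begin{thm}\label{thm:gap}
For every $r\ge1$, the selfing pedigree $P_r$ has $k(P_r)=2^{r-1}14^r$ and $\kiso(P_r)=2^{r-1}16^r$. Thus $\kiso(P_r)/k(P_r)=(8/7)^{n/8}$.
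\end{thm}

The two counts are proved in Lemmas~\ref{lem:fourteen} and~\ref{lem:sixteen}. We suppress the index of the family and name its coordinates as follows.
\begin{center}
\begin{tabular}{l|cccccc}
meiosis & $F\to A$ & $F\to B$ & $A\to H$ & $B\to H$ & $H\to C$ & $Q\to C$\\ \hline
coordinate & $a_0,a_1$ & $b_0,b_1$ & $p$ & $q$ & $z$ & $g$
\end{tabular}
\end{center}
Here $p=1$ copies the slot filled by $a_0$, $q=1$ copies the slot filled by $b_0$, and $z=1$ copies the slot that $H$ received from $A$. Put
\[
Y_A=\frac{a_0+a_1}{2},\quad Z_A=p\,\frac{a_0-a_1}{2},\qquad
Y_B=\frac{b_0+b_1}{2},\quad Z_B=q\,\frac{b_0-b_1}{2}.
\]
Exactly one of $Y_A$ and $Z_A$ is nonzero. The function $h_A=Y_A^2=(1+a_0a_1)/2$ indicates that $A$ carries two copies of one founder allele. Define $h_B$ in the same way. The alleles of $F$ that are passed on by $A$, $B$ and $H$ are
\[
o_A=Y_A+Z_A,\qquad o_B=Y_B+Z_B,\qquad o_H=\frac{1+z}{2}\,o_A+\frac{1-z}{2}\,o_B .
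\]

On $(A,B,C)$, the alleles $o_H$ and $-o_H$ of $F$ have the count vectors
\[
(1+Y_Ao_H,\ 1+Y_Bo_H,\ 1)\qquad\text{and}\qquad(1-Y_Ao_H,\ 1-Y_Bo_H,\ 0).
\]
The first is the only vector of the profile that is nonzero both at $C$ and at one of $A,B$. The alleles of $Q$ give the vectors supported on the individuals $C$, and these record $\mathbf g=(g_1,\dots,g_r)$ up to a global sign. So the profile is equivalent to $\pm\mathbf g$ together with the following two values for each family:
\begin{align}
Y_Ao_H&=\frac{1+z}{2}\,h_A+\frac{1-z}{2}\,(Y_AY_B+Y_AZ_B),\label{eq:emA}\\
Y_Bo_H&=\frac{1-z}{2}\,h_B+\frac{1+z}{2}\,(Y_AY_B+Z_AY_B).\label{eq:emB}
\end{align}
Three of the four terms of $o_Ao_B$ occur in these formulas. We will see that isometries must preserve the fourth term $Z_AZ_B$, while the ensembles ignore it.

\subsection{Ensembles}

Let $t=Y_AY_B+Y_AZ_B+Z_AY_B$. Then $t=0$ when $h_A=h_B=0$, and $t=o_Ao_B$ otherwise. The triple $(h_A,h_B,t)$ takes seven values.

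\begin{lem}\label{lem:fourteen}
Two vectors are in the same ensemble of $P_r$ if and only if they have the same $\pm\mathbf g$ and the same $(z,h_A,h_B,t)$ in every family. Hence $k(P_r)=2^{r-1}14^r$.
\end{lem}
\begin{proof}
Let $\cF'$ be the algebra of functions of these data. The functions of $(h_A,h_B,t)$ are spanned by the indicators of the four values of $(h_A,h_B)$ and their products with $t$. Equivalently, they are spanned by
\begin{equation}\label{eq:basis}
1,\quad a_0a_1,\quad b_0b_1,\quad a_0a_1b_0b_1,\quad Y_AY_B,\quad Y_AZ_B,\quad Z_AY_B .
\end{equation}
Each of these is homogeneous. The functions of $z$ are spanned by $1$ and $z$, and the functions of $\pm\mathbf g$ by the monomials of even degree in $\mathbf g$. A product of homogeneous polynomials in disjoint sets of coordinates is homogeneous. So $\cF'$ is spanned by homogeneous polynomials and is closed under taking homogeneous parts. It contains \eqref{eq:emA} and \eqref{eq:emB}, and therefore $\cF\subseteq\cF'$.

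Conversely, $\cF$ contains the functions of $\pm\mathbf g$, as well as $h_A=(Y_Ao_H)^2$ and $h_B=(Y_Bo_H)^2$. The linear part of \eqref{eq:emA} is $z/4$, so $z\in\cF$. By Lemma~\ref{lem:algebra}(c), $\cF$ contains
\[
h_A-2\,\frac{\partial (Y_Ao_H)}{\partial z}=Y_AY_B+Y_AZ_B .
\]
The two summands have degrees two and three, so each lies in $\cF$. Differentiating \eqref{eq:emB} gives $Z_AY_B\in\cF$ in the same way. Thus $\cF$ contains every function in \eqref{eq:basis}, and $\cF=\cF'$.
\end{proof}

\subsection{Isometries}

\begin{lem}\label{lem:sixteen}
Two vectors are in the same orbit of the group $G^*$ of $P_r$ if and only if they have the same $\pm\mathbf g$ and the same $(z,h_A,h_B,o_Ao_B)$ in every family. Hence $\kiso(P_r)=2^{r-1}16^r$.
\end{lem}
\begin{proof}
Let $T\in G^*$. The substitution $f\mapsto f\circ T$ sends each coordinate to plus or minus a coordinate. By Lemma~\ref{lem:algebra}(b), it fixes every function in $\cF$.

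Since it fixes $a_0a_1$, it permutes $a_0$ and $a_1$ and multiplies both by one sign $\epsilon_A$. Thus $Y_A\circ T=\epsilon_AY_A$ and $(a_0-a_1)\circ T=\pm(a_0-a_1)$. The same holds for $B$, with a sign $\epsilon_B$. Since it fixes $Z_AY_B$, we have
\[
p\,(a_0-a_1)Y_B=\pm(p\circ T)(a_0-a_1)Y_B .
\]
The left side depends on $p$, so $p\circ T=\pm p$. Hence $Z_A\circ T=\eta_AZ_A$ for a sign $\eta_A$, and likewise $Z_B\circ T=\eta_BZ_B$. Invariance of the last three functions in \eqref{eq:basis} now reads
\[
\epsilon_A\epsilon_B=\epsilon_A\eta_B=\eta_A\epsilon_B=1 .
\]
Multiplying the three products gives $\eta_A\eta_B=1$. So $T$ preserves $Z_AZ_B$, and with it $o_Ao_B=t+Z_AZ_B$. The other data in the statement are functions of the ensemble, so $T$ preserves them too.

For the converse, consider these isometries:
\begin{enumerate}
\item[(i)] in one family, exchange $a_0$ with $a_1$ and negate $p$;
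\item[(ii)] in one family, exchange $b_0$ with $b_1$ and negate $q$;
\item[(iii)] in one family, negate $a_0,a_1,b_0,b_1$;
\item[(iv)] negate $\mathbf g$.
\end{enumerate}
They preserve \eqref{eq:emA}, \eqref{eq:emB} and $\pm\mathbf g$, so they lie in $G^*$. Each of the four values of $(h_A,o_A)$ is taken by exactly two triples $(a_0,a_1,p)$, and (i) exchanges these two. The same is true of (ii) for $B$. The map (iii) fixes $h_A$ and $h_B$ and negates both $o_A$ and $o_B$. These maps therefore connect any two vectors with the same data. All $16$ values occur in each family, independently of the other families and of $\mathbf g$.
\end{proof}

This completes the proof of Theorem~\ref{thm:gap}.

The extra merging has a genetic explanation. Suppose that $A$ and $B$ each carry both alleles of $F$. The genotypes then do not show whether the two alleles of $H$ are identical by descent. The chain leaves this situation by a recombination in a selfing meiosis, say in $a_0$ or $a_1$. These two events are equally likely, and exactly one of them changes $o_A$. The hidden information is thus erased at the moment when it would become visible.

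The proof of Theorem~1 in~\cite{KK} joins two vectors of a block by the sign change that takes one to the other. This map is an isometry, but it need not preserve the partition, and that is where the argument fails.

\subsection{The X Chromosome}

The same example occurs on the X chromosome of a two-sex pedigree. There only maternal meioses have coordinates, since a father passes his single allele to each daughter and none to a son. Let $F$ be female, with two sons that receive $a_0$ and $b_0$. Backcross each son to $F$ to obtain daughters $A$ and $B$, with maternal coordinates $a_1$ and $b_1$. Let a son of $A$, with coordinate $p$, have a daughter $H$ by $B$, with coordinate $q$. Finally let $C$ be a son of $H$, with coordinate $z$. The fathers of all the sons are untyped founders. If $A$, $B$ and $C$ are typed, the profile is again equivalent to \eqref{eq:emA} and \eqref{eq:emB}. The two proofs above give 14 ensembles and 16 orbits.

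\section{Encoding Graphs in Two-Sex Pedigrees}\label{sec:graphs}

We return to autosomes. The construction in this section also uses founders with two pairs of meioses, but the meioses of a pair now reach a typed individual through different parents. We determine the ensembles exactly, and then express their number and one transition probability as sums over the vertex sets of a graph.

\subsection{The Pedigree}

A \emph{multigraph} $\Gamma=(V,E)$ will have edges that are sets of one or two vertices, with repetitions allowed. The number $d_v$ of edges containing $v$ is required to be positive. List these edges in any order as $e_{v,1},\dots,e_{v,d_v}$. We call the pair $(v,j)$ an \emph{incidence} of the edge $e_{v,j}$.

The pedigree $P_\Gamma$ has the following members.
\begin{itemize}
\item For each edge $e$ there is a typed male founder, the \emph{sire} of $e$.
\item For each vertex $v$ and each $i\in\{0,1\}$ there is a line of untyped individuals $L^i_{v,1},\dots,L^i_{v,d_v+1}$. The last of these is a founder. For $j\le d_v$, the mother of $L^i_{v,j}$ is $L^i_{v,j+1}$ and the father is the sire of $e_{v,j}$.
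\item For each vertex $v$ there is a typed child $A_v$ of $L^0_{v,1}$ and $L^1_{v,1}$.
\end{itemize}
Each $L^0_{v,1}$ is male, and all other members of the lines are female. So $P_\Gamma$ is two-sex, nobody has more than four children, and
\begin{equation}\label{eq:size}
n=4\Delta+2|V|,\qquad\text{where }\Delta=\sum_{v}d_v .
\end{equation}

For $j\le d_v$, let $y^i_{v,j}$ be the coordinate of the meiosis from the sire into $L^i_{v,j}$. Let $z^i_{v,j}$ be the coordinate of the meiosis out of $L^i_{v,j}$, with value $1$ when the sire's allele is passed on. The remaining $2|V|$ coordinates belong to the female founders, and we call them \emph{idle}.

Line $i$ delivers to $A_v$ an allele of the sire of $e_{v,j}$ exactly when
\[
\rho^i_{v,j}=\frac{1+z^i_{v,j}}{2}\prod_{l<j}\frac{1-z^i_{v,l}}{2}
\]
equals one. For an incidence $\iota=(v,j)$ put
\[
R_\iota=\rho^0_\iota+\rho^1_\iota,\qquad N_\iota=\rho^0_\iota y^0_\iota+\rho^1_\iota y^1_\iota .
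\]
Then $A_v$ carries $(R_\iota\pm N_\iota)/2$ copies of the allele $\pm1$ of that sire.

\begin{lem}\label{lem:data}
In $P_\Gamma$, the profile determines, and is determined by, the values $R_\iota$ for all incidences $\iota$ together with the products $N_\iota N_\kappa$ for all incidences $\iota,\kappa$ of a common edge, including $\iota=\kappa$.
\end{lem}
\begin{proof}
A sire is a typed founder, so the count vectors of his two alleles are the only vectors of the profile that are nonzero at him. This unordered pair of vectors is equivalent to the values $R_\iota$ and, up to one common sign, the values $N_\iota$ at the incidences of his edge. Knowing the $N_\iota$ up to a common sign is the same as knowing their pairwise products.

The remaining $2-\sum_jR_{v,j}$ alleles of $A_v$ come from distinct female founders. Each of them contributes the unit vector at $A_v$ to the profile.
\end{proof}

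\subsection{Ensembles}

Let $\sigma_v$ exchange $z^0_{v,j}$ with $z^1_{v,j}$ and $y^0_{v,j}$ with $y^1_{v,j}$, for all $j\le d_v$. Let $\phi_e$ negate all coordinates of the meioses out of the sire of $e$. Let $G$ be the group generated by these maps and the negations of single idle coordinates. The generators commute, and $G\subseteq G^*$ by Lemma~\ref{lem:data}. In view of Theorem~\ref{thm:gap}, we have to prove directly that no further merging is possible.

\begin{thm}\label{thm:orbits}
The ensembles of $P_\Gamma$ are the orbits of $G$. In particular $k(P_\Gamma)=\kiso(P_\Gamma)$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:algebra}(a,b), it suffices to show that every $G$-invariant function lies in $\cF$. For each incidence define
\[
S_\iota=\frac{z^0_\iota+z^1_\iota}{2},\quad D_\iota=\frac{z^0_\iota-z^1_\iota}{2},\quad
Y_\iota=\frac{y^0_\iota+y^1_\iota}{2},\quad W_\iota=\frac{y^0_\iota-y^1_\iota}{2}.
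\]
Abbreviate $D_{v,1}$ to $D_v$, and put $\zeta^i_{v,j}=\prod_{l\le j}z^i_{v,l}$. The part of highest degree of $\rho^i_{v,j}$ is $(-1)^{j-1}2^{-j}\zeta^i_{v,j}$. Our plan is to use $D_v$ as a reference that tells the two lines of $v$ apart, and to remove surplus copies of it at the end by differentiation.

\emph{Step 1: $S_\iota\in\cF$ for every incidence.}
The linear part of $R_{v,j}$ is $2^{1-j}(S_{v,j}-\sum_{l<j}S_{v,l})$, so this follows by induction on $j$. By Lemma~\ref{lem:algebra}(c), $\cF$ is closed under each operator
\[
\partial_\iota=\frac{\partial}{\partial z^0_\iota}+\frac{\partial}{\partial z^1_\iota}.
\]
On a monomial containing exactly one of $z^0_\iota,z^1_\iota$, this operator deletes that factor. On a monomial containing both, $\partial_\iota^2$ deletes both and multiplies by two.

\emph{Step 2: $D_vD_{v,j}\in\cF$ for every incidence $(v,j)$.}
For $j=1$ we have $D_v^2=1-S_{v,1}^2$. For $j\ge2$, the part of highest degree of $R_{v,j}$ shows that $\zeta^0_{v,j}+\zeta^1_{v,j}\in\cF$. Applying $\partial_{v,l}$ for each $l$ with $1<l<j$ gives
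\[
z^0_{v,1}z^0_{v,j}+z^1_{v,1}z^1_{v,j}=2(S_{v,1}S_{v,j}+D_vD_{v,j})\in\cF .
\]
The claim follows from Step~1.

\emph{Step 3: products at an edge.}
The \emph{letters} of an edge are the functions $Y_{v,j}$ and $D_vW_{v,j}$, where $(v,j)$ runs over its incidences. We claim that the product of any two letters of one edge, equal or not, lies in $\cF$.

First suppose that both letters belong to one incidence $\iota=(v,j)$. By Lemma~\ref{lem:data},
\[
N_\iota^2-R_\iota=2\rho^0_\iota\rho^1_\iota\,y^0_\iota y^1_\iota\in\cF .
\]
Its part of highest degree is a nonzero multiple of $\zeta^0_\iota\zeta^1_\iota y^0_\iota y^1_\iota$. Applying $\partial_{v,l}^2$ for each $l\le j$ shows that $y^0_\iota y^1_\iota\in\cF$. So $\cF$ contains $Y_\iota^2=(1+y^0_\iota y^1_\iota)/2$ and $(D_vW_\iota)^2=D_v^2(1-Y_\iota^2)$. The mixed product vanishes, because $Y_\iota W_\iota=0$.

Now suppose that the letters belong to incidences $\iota=(u,j)$ and $\kappa=(v,l)$ with $u\ne v$. The functions $N_\iota$ and $N_\kappa$ involve disjoint sets of coordinates. The part of highest degree of $N_\iota N_\kappa\in\cF$ is therefore a nonzero multiple of
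\[
(\zeta^0_\iota y^0_\iota+\zeta^1_\iota y^1_\iota)\,(\zeta^0_\kappa y^0_\kappa+\zeta^1_\kappa y^1_\kappa).
\]
The operators $\partial_{u,1},\dots,\partial_{u,j}$ act only on the first factor. Applying all of them turns it into $2Y_\iota$. Applying all but $\partial_{u,1}$ turns it into
\[
z^0_{u,1}y^0_\iota+z^1_{u,1}y^1_\iota=2(S_{u,1}Y_\iota+D_uW_\iota).
\]
The same two choices are available, independently, for the second factor. So $\cF$ contains the four products of $Y_\iota$ or $S_{u,1}Y_\iota+D_uW_\iota$ with $Y_\kappa$ or $S_{v,1}Y_\kappa+D_vW_\kappa$. Since $S_{u,1},S_{v,1}\in\cF$, subtraction yields in turn $Y_\iota Y_\kappa$, $(D_uW_\iota)Y_\kappa$, $Y_\iota(D_vW_\kappa)$ and $(D_uW_\iota)(D_vW_\kappa)$.

\emph{Step 4: all invariant functions.}
A $G$-invariant function does not depend on the idle coordinates, so it is a polynomial in the functions $S_\iota,D_\iota,Y_\iota,W_\iota$. The map $\sigma_v$ negates the $D_{v,j}$ and $W_{v,j}$ and fixes the others. The map $\phi_e$ negates the $Y_\iota$ and $W_\iota$ at the incidences of $e$ and fixes the others. By averaging over $G$, the invariant functions are spanned by the monomials $\mu$ in these functions such that
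\begin{enumerate}
\item[(i)] for each vertex $v$, the total exponent of the $D_{v,j}$ and $W_{v,j}$ is even;
\item[(ii)] for each edge $e$, the total exponent of the $Y_\iota$ and $W_\iota$ at its incidences is even.
\end{enumerate}

Fix such a $\mu$. Let $\nu$ be what remains after deleting all factors $S_\iota$ and all factors $D_v=D_{v,1}$. Then $\nu$ does not depend on any coordinate $z^i_{v,1}$. Let $\ell_v$ be the total exponent in $\nu$ of the $D_{v,j}$ and $W_{v,j}$. By (i), the exponent of $D_v$ in $\mu$ has the parity of $\ell_v$. As the $S_\iota$ and the $D_v^2$ lie in $\cF$, it is enough to prove that
\begin{equation}\label{eq:goal}
\nu\prod_{v:\ \ell_v\text{ odd}}D_v\in\cF .
\end{equation}

The function $\nu\prod_vD_v^{\ell_v}$ is a product of factors $D_vD_{v,j}$ and of letters. By (ii), each edge supplies an even number of letters. So this function lies in $\cF$, by Steps~2 and~3. Since $D_v$ takes values in $\{0,\pm1\}$, we have $D_v^{\ell_v}=D_v$ when $\ell_v$ is odd. When $\ell_v$ is even and positive, we have $D_v^{\ell_v}=(1-z^0_{v,1}z^1_{v,1})/2$. No other factor depends on these two coordinates, so applying $\partial_{v,1}^2$ replaces this factor by $-1$. Doing so for every such $v$ proves \eqref{eq:goal}.
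\end{proof}

\subsection{Number of States and Transition Probabilities}

Let $X$ be the quotient of $\cH_n$ by the maps $\phi_e$ and the idle negations. It is a product with one factor $\{\pm1\}^2$ for each pair $(z^0_\iota,z^1_\iota)$ and one factor $X_e$ for each edge. The factor $X_e$ consists of the sign vectors of the meioses out of the sire, taken up to a global sign. The maps $\sigma_v$ act on each factor separately. By Theorem~\ref{thm:orbits}, the ensembles correspond to the orbits of this action of $\mathbb Z_2^V$ on $X$.

For $U\subseteq V$, let $d(U)=\sum_{v\in U}d_v$. Among the two-vertex edges, let $\ins(U)$ count those with both ends in $U$, and let $\cut(U)$ count those with exactly one end in $U$.

\begin{cor}\label{cor:count}
For every multigraph $\Gamma$,
\[
k(P_\Gamma)=2^{2\Delta-|V|}\sum_{U\subseteq V}2^{\,d(U)+\ins(U)} .
\]
\end{cor}
\begin{proof}
We count the points of $X$ fixed by $\prod_{v\notin U}\sigma_v$, one factor at a time. A pair $(z^0_{v,j},z^1_{v,j})$ has four fixed values if $v\in U$ and two otherwise. These factors contribute $2^{\Delta+d(U)}$.

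For a one-vertex edge, $X_e$ has two points and both are fixed. For a two-vertex edge, $X_e$ has eight points, and all are fixed if both ends lie in $U$. If exactly one of its two pairs of coordinates is exchanged, a point is fixed precisely when the entries of that pair agree. This gives four points. If both pairs are exchanged, a point is fixed precisely when the entries agree in both pairs or differ in both pairs. This again gives four points. The edges therefore contribute $2^{\Delta+\ins(U)}$.

Burnside's lemma now gives the formula.
\end{proof}

Next suppose that every edge has two vertices. Define $x,x'\in\cH_n$ by setting all $z$-coordinates and idle coordinates to $1$. At an edge with incidences $\iota,\kappa$, let $(y^0_\iota,y^1_\iota,y^0_\kappa,y^1_\kappa)$ be
\[
(1,-1,1,-1)\ \text{ in }x,\qquad (1,-1,-1,1)\ \text{ in }x'.
\]
Let $\omega'$ be the ensemble of $x'$, and put
\[
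\beta=2\theta^2(1-\theta)^2,\qquad \lambda=\frac{(1-\theta)^4+\theta^4}{\beta},\qquad
\Cut_\Gamma(\lambda)=\sum_{U\subseteq V}\lambda^{\cut(U)} .
\]
Note that $\lambda-1=(1-2\theta)^2/\beta>0$.

\begin{cor}\label{cor:transition}
If every edge of $\Gamma$ has two vertices and $\Gamma$ has $s$ connected components, then
\[
K_\theta(x,\omega')=2^{-s}\bigl((1-\theta)^4\beta\bigr)^{|E|}\,\Cut_\Gamma(\lambda).
\]
\end{cor}
\begin{proof}
If $v\in e$, then $\sigma_v$ interchanges the images of $x$ and $x'$ in $X_e$. So $(\prod_{v\in U}\sigma_v)x'$ agrees with $x$ in $X_e$ when $U$ cuts $e$, and agrees with $x'$ in $X_e$ otherwise. Its $z$-coordinates are all $1$. Each point of the image of $\omega'$ in $X$ arises from exactly $2^s$ sets $U$.

We compute the probability of moving from $x$ to such a point. The $4|E|$ coordinates $z^i_\iota$ must stay unchanged, and the idle coordinates are unrestricted. At a cut edge, none or all of the four coordinates must change, which has probability $\lambda\beta$. At any other edge, exactly the first pair or exactly the second pair must change, which has probability $\beta$. Summing over $U$ and dividing by $2^s$ proves the claim.
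\end{proof}

\section{Running Times}

The counting exponential-time hypothesis, \#ETH~\cite{Dell}, states that for some $\varepsilon>0$ no deterministic algorithm counts the satisfying assignments of 3-CNF formulas with $N$ variables in time $O(2^{\varepsilon N})$. It is implied by the usual exponential-time hypothesis. Below, \#P-hardness is with respect to polynomial-time Turing reductions.

We use three published facts. For rational $\lambda>1$, the sum $\Cut_\Gamma(\lambda)$ equals, up to an easily computed nonzero factor, the Tutte polynomial of $\Gamma$ at $\bigl(\frac{1+\lambda}{1-\lambda},\frac1\lambda\bigr)$. The cited papers treat it in that form.
\begin{enumerate}
\item[(F1)] Counting the independent sets of a graph is \#P-hard~\cite{ProvanBall}. So is computing $\Cut_\Gamma(\lambda)$, for each fixed rational $\lambda>1$~\cite{JVW}.
\item[(F2)] Assume \#ETH. For each problem in (F1) there are $\varepsilon,C>0$ such that it cannot be solved in time $O(2^{\varepsilon N})$ on graphs with $N$ vertices and at most $CN$ edges~\cite[Section~1.4, Theorems~1.2 and~1.3]{Curticapean}.
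\item[(F3)] There is $\gamma>0$ for which the following is NP-hard~\cite{BermanKarpinski}. Given a number $a$ and a graph with $M$ edges and maximum degree three, distinguish the case that some cut has at least $a$ edges from the case that every cut has at most $a-\gamma M$ edges.
\end{enumerate}
In each problem we may delete isolated vertices. We therefore assume that an input graph with $N$ vertices and $M$ edges has none, so that $N\le2M$.

\subsection{Counting the Ensembles}

\begin{thm}\label{thm:count}
Computing $k(P)$ is \#P-hard for two-sex pedigrees, with inbreeding allowed, in which each individual has at most four children. Assuming \#ETH, there is $\delta>0$ such that $k(P)$ cannot be computed for these pedigrees in time $O(2^{\delta n})$. Both statements also hold for $\kiso(P)$.
\end{thm}
\begin{proof}
We count the independent sets of a graph $\Gamma_0$ with $N$ vertices and $M$ edges by block interpolation~\cite{Curticapean}. Fix an integer $b\ge1$, and divide the edges into $h=\lceil M/b\rceil$ blocks $E_1,\dots,E_h$ of size at most $b$. For a vertex set $U$, let $d_i(U)=\sum_{e\in E_i}|e\cap U|$, and let $\ins_i(U)$ be the number of edges of $E_i$ inside $U$. Define
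\[
\Phi(\xi,\eta)=\sum_U\ \prod_{i=1}^h\xi_i^{\,d_i(U)}\eta_i^{\,\ins_i(U)} .
\]
This polynomial has degree at most $2b$ in each $\xi_i$ and at most $b$ in each $\eta_i$. Its value at $\xi=(1,\dots,1)$ and $\eta=(0,\dots,0)$ is the number of independent sets.

Choose $p_i\in\{b,\dots,3b\}$ and $t_i\in\{0,\dots,b\}$ for each $i$. Form a multigraph $\Gamma$ by replacing each edge $\{u,v\}\in E_i$ with $t_i$ copies of $\{u,v\}$ and $p_i-t_i$ copies of each of $\{u\}$ and $\{v\}$. All degrees in $\Gamma$ are positive, and
\[
d(U)=\sum_ip_i\,d_i(U),\qquad \ins(U)=\sum_it_i\ins_i(U).
\]
By Corollary~\ref{cor:count}, $k(P_\Gamma)$ is a known power of two times the value of $\Phi$ at $\xi_i=2^{p_i}$, $\eta_i=2^{t_i}$. Since $\Delta\le6bM$, Equation~\eqref{eq:size} gives $n\le28bM$.

These choices form a product grid with $2b+1$ values for each $\xi_i$ and $b+1$ values for each $\eta_i$. Lagrange interpolation in each variable therefore recovers the number of independent sets from
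\[
\bigl((2b+1)(b+1)\bigr)^{\lceil M/b\rceil}
\]
values of $k$. The additional work for each value is polynomial in $b$ and $M$.

Taking $b=M$ gives a polynomial-time reduction, and \#P-hardness follows from (F1).

Now assume \#ETH, take $\varepsilon$ and $C$ from (F2), and suppose that $M\le CN$. Choose a constant $b$ with $b^{-1}\log_2((2b+1)(b+1))\le\varepsilon/(3C)$, and put $\delta=\varepsilon/(84bC)$. The grid has $O(2^{\varepsilon N/3})$ points, and each pedigree satisfies $\delta n\le\varepsilon N/3$. An $O(2^{\delta n})$ algorithm for $k$ would thus count independent sets in time $2^{2\varepsilon N/3}N^{O(1)}$, contradicting (F2).

Finally, $\kiso=k$ for all the pedigrees used, by Theorem~\ref{thm:orbits}.
\end{proof}

\subsection{Computing a Transition Probability}

To separate the transition calculation from the search for the partition, we supply the partition in compact form.
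\begin{description}
\item[Transition Problem] The input is a pedigree, generators of an isometry group whose orbits are promised to be its ensembles, and two inheritance vectors $x$ and $x'$. Compute $K_\theta(x,\omega')$, where $\omega'$ is the ensemble of $x'$.
\end{description}

\begin{thm}\label{thm:transition}
Fix a rational $\theta\in(0,1/2)$. Consider the Transition Problem for two-sex pedigrees, with inbreeding allowed, in which each individual has at most four children.
\begin{enumerate}
\item[(a)] The problem is \#P-hard. Assuming \#ETH, there is $\delta>0$, depending on $\theta$, such that it cannot be solved in time $O(2^{\delta n})$.
\item[(b)] There is $c>1$, depending on $\theta$, such that approximating the answer within a factor $c^n$ is NP-hard. This holds even when the number of generations is bounded by a constant depending only on $\theta$.
\end{enumerate}
\end{thm}
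\begin{proof}
For a graph $\Gamma$ with $N$ vertices and $M$ edges, the pedigree $P_\Gamma$, the generators of $G$, and the vectors $x,x'$ of Corollary~\ref{cor:transition} can be written down in polynomial time. They form a valid input by Theorem~\ref{thm:orbits}, with $n=8M+2N$. The answer is a known positive multiple of $\Cut_\Gamma(\lambda)$, and $\lambda>1$ is rational. Part (a) follows from (F1) and (F2).

For (b), take $\gamma$ from (F3) and fix a positive integer $t$ with $\lambda^{t\gamma/2}\ge4$. Given an instance of (F3) with $N$ vertices and $M$ edges, form $\Gamma$ by replacing each edge with $t$ copies. Then $n=8tM+2N\le12tM$, and every line of descent in $P_\Gamma$ has at most $3t+2$ members. In the first case of (F3) we have $\Cut_\Gamma(\lambda)\ge\lambda^{ta}$. In the second case,
\[
\Cut_\Gamma(\lambda)\le2^N\lambda^{ta-t\gamma M}\le4^M\lambda^{ta-t\gamma M}
\le\lambda^{ta-t\gamma M/2}\le\lambda^{ta-\gamma n/24}.
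\]
Put $c=\lambda^{\gamma/50}$. Since $c^{2n}<\lambda^{\gamma n/24}$, an estimate within a factor $c^n$ distinguishes the two cases.
\end{proof}

For all sufficiently small $\theta$ we may take $t=1$, so part (b) then holds with five generations.

The exponential lower bounds have the right order. The adjacency operator of the hypercube multiplies a homogeneous polynomial of degree $j$ by $n-2j$. By the proof of Lemma~\ref{lem:markov}, the Markov partitions are therefore exactly the equitable partitions of the hypercube graph. Color refinement~\cite{Berkholz}, started from the profiles, finds the ensembles in time $2^n$ times a polynomial in the input size. A transition probability is then a sum of at most $2^n$ terms.

\section{Discussion}

Under \#ETH, the single-exponential running time of optimal state-space reduction can be improved in the worst case only through the constant in the exponent. This is not an effect of the size of the output. The bound holds for the single integer $k(P)$, and for a single entry of the reduced transition matrix.

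Nor does the difficulty come from recognizing equivalent states. In $P_\Gamma$, two vectors are in the same ensemble when some product of the maps $\sigma_v$ matches their images in $X$. Each factor of $X$ constrains the choice at no more than two vertices, so this is an instance of 2-SAT. For these pedigrees the jump rates of the reduced continuous-time chain are consequently easy to compute, since each is a count of neighbors of one vector. The hardness concerns the transition probabilities between sites at a fixed distance. The probabilities in our reduction are exponentially small, so Theorem~\ref{thm:transition}(b) is a statement about relative error only.

Our results have two main limitations. First, we have no autosomal two-sex pedigree with $k(P)<\kiso(P)$, and equality may hold for all such pedigrees. Theorem~\ref{thm:gap} shows that a proof would have to use the absence of selfing, which the argument of~\cite{KK} does not. Second, our hard instances are inbred and have many typed individuals. We do not determine the complexity without inbreeding, or with a bounded number of typed individuals. It would also be interesting to know whether $\kiso(P)$ is always bounded by a polynomial in $k(P)$, as it is in our examples.

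\end{document}
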